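\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\T}{\top}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rM}{{\rm M}}
\newcommand{\ab}{\bar\alpha_0}
\newcommand{\tod}{\overset{d}{\longrightarrow}}
\newcommand{\topr}{\overset{p}{\longrightarrow}}
\newcommand{\cE}{\mathcal{E}}

\title{\bf A short proof of the limit theorem for penalized empirical
likelihood in closed-population capture--recapture models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Penalized empirical likelihood (PEL) gives point and interval estimates of
abundance from capture--recapture data. Its justification is a theorem of Liu,
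Li and Liu: in the logistic models $\rM_h$, $\rM_{ht}$, $\rM_{hb}$, and
$\rM_{htb}$, with a positive definite information matrix and a small enough
tuning parameter, the maximum PEL estimator is asymptotically normal and the
PEL ratios are asymptotically chi-squared. We derive this theorem from one
exact identity. The log PEL equals the log conditional likelihood, plus a
slowly decreasing function of the abundance, minus a sum of nonnegative terms
that vanish at the Horvitz--Thompson weights. The proof uses no Lagrange
multiplier and no derivative of the profile likelihood, and it applies to the
global maximizer. We assume that the covariate has a finite second moment.
The original statement lists no moment condition, but we show that it can fail
even when all moments of order below two are finite.
\end{abstract}

\section{Introduction}

Capture--recapture experiments are a standard source of information on the
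size of a closed population. When capture probabilities vary with individual
covariates, time, or earlier captures, they are commonly described by the
logistic model of \citet{huggins} and \citet{alho}. The conditional likelihood
(CL) method fits this model to the captured individuals and then adds up their
inverse capture probabilities. The empirical likelihood (EL) method of
\citet{llq} maximizes a full likelihood in which the covariate distribution is
unspecified. \citet{lll} added behavioral effects and a penalty on large
abundances. Their Theorem~1 gives the limiting distributions of the resulting
penalized EL (PEL) estimator and ratio statistics.

In this literature, the covariate distribution is profiled out with a Lagrange
multiplier. The multiplier is defined implicitly and has a nonzero limit. It
joins the abundance, the regression coefficients, and the probability of
escaping capture as a fourth block of variables, and the information matrix is
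obtained by eliminating it from a matrix of second derivatives; see also
\citet{missing,inflated}. \citet{fb} organize the computation differently and
observe numerically that the fitted weights are close to the Horvitz--Thompson
weights, but for asymptotics they rely on the expansions of \citet{llq}.

For parametric models there is an older route, which compares the full
likelihood directly with the CL \citep{sanathanan,fj}. We carry this idea over
to the PEL, where there is one unknown weight for each captured individual.
Our proof makes three simplifications.

First, we measure each weight by its relative deviation from the
Horvitz--Thompson weight. This gives an exact decomposition of the log PEL,
in the spirit of the multinomial--Poisson transformation \citep{baker}.
Comparison with one explicit point shows that the deviations are negligible at
the maximum, and the normal limit follows from the Cauchy--Schwarz inequality.
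No preliminary rate of convergence is needed.

Second, the penalty and the Stirling remainder of the binomial coefficient
combine into one decreasing function. It is never expanded, and nothing about
the limiting behavior of Chao's estimator, on which the penalty is centered, is
used.

Third, at the true abundance the sum of nonnegative terms reduces to the
ordinary EL statistic of \citet{owen} for a mean. Both chi-squared limits
follow at once. The likelihood with known population size has also been studied
by \citet{lf}, for the purpose of weighting.

We prove everything that we need about the CL and about Owen's statistic. Apart
from Stirling's formula and the basic limit theorems, the only outside result
is the Glivenko--Cantelli theorem for half-spaces, which serves to exclude
distant maximizers. Besides the hypotheses stated by \citet{lll}, we assume a
finite second moment of the covariate. Proposition~\ref{prop:moment} shows that
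this assumption can be neither omitted nor replaced by lower moments.

Section~\ref{sec:pel} describes the model and states the theorem, and
Section~\ref{sec:proof} proves it. Section~\ref{sec:con} contains a short
discussion. The Appendix proves two lemmas of a classical kind and
Proposition~\ref{prop:moment}.

\section{PEL inference}\label{sec:pel}

The population consists of $N_0$ independent copies of $(X,D)$, where $X$ is a
covariate vector and $D=(D_{(1)},\dots,D_{(K)})\in\{0,1\}^K$ is the capture
history. The law of $(X,D)$ is fixed as $N_0\to\infty$. Given $X=x$ and the
past, capture on occasion $k$ has probability
$g_k=\{1+\exp(-\beta^\T z_k)\}^{-1}$, where
\begin{equation}\label{eq:model}
\beta^\T z_k=\gamma^\T x+\tau_k+b f_k
\end{equation}
and $f_k$ indicates a capture before occasion $k$. This is model $\rM_{htb}$.
Imposing $b=0$, or $\tau_1=\dots=\tau_K$, or both, gives $\rM_{ht}$,
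$\rM_{hb}$, or $\rM_h$. In each case $\beta\in\mathbb R^s$ collects the free
coefficients.

\subsection{Conditional and penalized empirical likelihoods}

For a history $d$, put
\[
q_\beta(d\mid x)=\prod_{k=1}^K g_k^{d_{(k)}}(1-g_k)^{1-d_{(k)}},\qquad
\pi(x;\beta)=\sum_{d\ne0}q_\beta(d\mid x),
\]
and let $P_\beta(d\mid x)=q_\beta(d\mid x)/\pi(x;\beta)$ for $d\neq0$. Number
the individuals so that $(x_i,d_i)$, $i\le n$, are those captured at least
once, and write $\pi_i(\beta)=\pi(x_i;\beta)$. The log CL and the
Horvitz--Thompson sum are
\[
\ell_c(\beta)=\sum_{i=1}^n\log P_\beta(d_i\mid x_i),\qquad
T(\beta)=\sum_{i=1}^n\frac1{\pi_i(\beta)}.
\]

Let $\alpha=\pr(D=0)$. Weights $p=(p_1,\dots,p_n)$ are \emph{feasible} for
$(\beta,\alpha)$ if
\begin{equation}\label{eq:feasible}
p_i>0,\qquad \sum_{i=1}^np_i=1,\qquad \sum_{i=1}^np_i\pi_i(\beta)=1-\alpha.
\end{equation}
For $N\ge n$, the log PEL is
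\[
\widetilde\ell_p(N,\beta,\alpha,p)=\log\binom Nn+(N-n)\log\alpha
+\sum_{i=1}^n\log\{p_i\,q_\beta(d_i\mid x_i)\}+Cf(N).
\]
Here $C\ge0$ may depend on the data, and
$f(N)=-(N-\widetilde N_c)^2\one(N>\widetilde N_c)$. The center
$\widetilde N_c=n+m_1^2/(2m_2)$ is the estimator of \citet{chao}, where $m_j$
counts the individuals captured exactly $j$ times; we take $f=0$ if $m_2=0$.

Let $\ell_p(N,\beta,\alpha)$ be the supremum of $\widetilde\ell_p$ over
feasible weights, with $\sup\emptyset=-\infty$. The estimator
$(\widehat N_p,\widehat\beta_p,\widehat\alpha_p)$ maximizes $\ell_p$ over
$N\ge n$, $\beta\in\mathbb R^s$, and $\alpha\in(0,1)$, where $N$ may be real or
restricted to the integers. We use only that it comes within $o_p(1)$ of the
supremum, so attainment is not an issue. The PEL ratios are
\[
R_p(N,\beta,\alpha)=2\{\ell_p(\widehat N_p,\widehat\beta_p,\widehat\alpha_p)
-\ell_p(N,\beta,\alpha)\},\qquad
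R_p'(N)=\inf_{\beta,\alpha}R_p(N,\beta,\alpha).
\]

\subsection{The limit theorem}

Let $(N_0,\beta_0,\alpha_0)$ be the true value, $\ab=1-\alpha_0$, and
$\pi_0(x)=\pi(x;\beta_0)$. Write $\nabla$ for differentiation in $\beta$. Let
$I=\one(D\ne0)$, and let $S=I\,\nabla\log P_{\beta_0}(D\mid X)$ be the CL
score. Define
\[
J=\E(SS^\T),\quad v=\E\{\nabla\log\pi(X;\beta_0)\},\quad
\varphi=\E\{1/\pi_0(X)\},\quad \kappa=\varphi-1/\ab .
\]
The information matrix $W$ is the symmetric matrix for which, with
$\theta=(t,h^\T,a)^\T\in\mathbb R^{s+2}$,
\begin{equation}\label{eq:W}
\theta^\T W\theta=\frac{(\ab t-a)^2}{\alpha_0\ab}+h^\T Jh
+\frac{(v^\T h+a/\ab)^2}{\kappa}.
\end{equation}
For $W$ to be defined we need $0<\kappa<\infty$. By Jensen's inequality, this
means that $\varphi<\infty$ and $\pi_0(X)$ is not constant. Then $W$ is positive
definite if and only if $J$ is.

\begin{remark}\rm
In the customary notation, $W$ has blocks $-V_{ij}+V_{i4}V_{44}^{-1}V_{4j}$,
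$1\le i,j\le3$, where $V_{ji}=V_{ij}^\T$, the blocks $V_{12}$ and $V_{14}$
vanish, and
\begin{gather*}
V_{11}=1-\alpha_0^{-1},\quad V_{13}=\alpha_0^{-1},\quad V_{22}=-J,\quad
V_{23}=v,\quad V_{24}=\ab^2v,\\
V_{33}=\varphi-\alpha_0^{-1},\quad V_{34}=\ab^2\varphi,\quad
V_{44}=\ab^4\varphi-\ab^3=\ab^4\kappa .
\end{gather*}
Multiplying out gives \eqref{eq:W}. \citet{lll} define $W$ in a supplement that
we have not seen, so we have taken this block form from \citet{llq} and
\citet[Section~2.4]{inflated}. No ambiguity arises, since part~(a) below
determines $W$.
\end{remark}

\begin{theorem}[\citealp{lll}]\label{thm:main}
Consider model $\rM_h$, $\rM_{ht}$, $\rM_{hb}$, or $\rM_{htb}$, with
$\alpha_0\in(0,1)$ and $\E\|X\|^2<\infty$. Suppose that $W$ is positive
definite and $C=O_p(N_0^{-2})$. Then, as $N_0\to\infty$:
\begin{itemize}
\item[(a)] $\sqrt{N_0}\,\{\log(\widehat N_p/N_0),
(\widehat\beta_p-\beta_0)^\T,\widehat\alpha_p-\alpha_0\}^\T
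\tod{\rm N}(0,W^{-1})$;
\item[(b)] $R_p(N_0,\beta_0,\alpha_0)\tod\chi^2_{s+2}$ and
$R_p'(N_0)\tod\chi_1^2$.
\end{itemize}
\end{theorem}

The moment condition does not appear in the original statement, but some
condition of this kind is necessary.

\begin{proposition}\label{prop:moment}
There is a model $\rM_h$ with $\alpha_0\in(0,1)$, with $W$ finite and positive
definite, and with $\E\|X\|^\nu<\infty$ for all $0<\nu<2$, in which
conclusion~(a) fails for every $C=O_p(N_0^{-2})$.
\end{proposition}

\section{Proof of the limit theorem}\label{sec:proof}

\subsection{Preparation}

Since $n/N_0\topr\ab$, we may work on the event $0<n<N_0$. Let
\[
\rho(u)=u-\log(1+u),\qquad u>-1.
\]
This function is convex and vanishes only at zero. It satisfies
$\rho(u)\ge\rho(|u|)\ge0$, and $\rho(u)\sim u^2/2$ as $u\to0$. Let
$r(y)=\log\Gamma(y+1)-y\log y+y$, with $r(0)=0$, and put
\[
H(N)=r(N)-r(N-n)+Cf(N)-n-\log n!.
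\]
The following identity is the basis of the proof.

\begin{lemma}\label{lem:id}
Put $u_i=Np_i\pi_i(\beta)-1$ for $1\le i\le n$, and $u_0=N\alpha/(N-n)-1$.
The weights are feasible if and only if $u_1,\dots,u_n>-1$ and
\begin{equation}\label{eq:linear}
N-T(\beta)=\sum_{i=1}^n\frac{u_i}{\pi_i(\beta)},\qquad
N(1-\alpha)-n=\sum_{i=1}^nu_i .
\end{equation}
In that case
\begin{equation}\label{eq:id}
\widetilde\ell_p(N,\beta,\alpha,p)=H(N)+\ell_c(\beta)-\Delta,\qquad
\Delta=\sum_{i=1}^n\rho(u_i)+(N-n)\rho(u_0),
\end{equation}
where the last term is read as its limit $N\alpha$ if $N=n$.
\end{lemma}

\begin{proof}
Equations~\eqref{eq:linear} restate \eqref{eq:feasible}. For $N>n$, the
definition of $r$ gives
\[
\log\binom Nn+Cf(N)=H(N)+n\log N+(N-n)\log\frac N{N-n}.
\]
Hence
\[
\widetilde\ell_p=H(N)+\ell_c(\beta)+\sum_{i=1}^n\log(1+u_i)+(N-n)\log(1+u_0).
\]
Now subtract $\sum_{i=1}^nu_i+(N-n)u_0$, which is zero by \eqref{eq:linear}.
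The case $N=n$ follows by continuity.
\end{proof}

\begin{lemma}\label{lem:H}
The function $H$ is strictly decreasing, and $H(n)-H(N_0)=O_p(\log N_0)$. For
any random $N\geq n$ with $N/N_0\topr1$, we have $H(N)-H(N_0)=o_p(1)$.
\end{lemma}

\begin{proof}
Since $r''(y)=\sum_{j\ge1}(y+j)^{-2}-y^{-1}<0$, the difference $r(N)-r(N-n)$
is strictly decreasing. Also, $f$ is nonincreasing. The two estimates follow
from Stirling's formula $r(y)=\frac12\log y+{\rm const}+o(1)$ and the bound
$C|f(N)-f(N_0)|\le C|N^2-N_0^2|$.
\end{proof}

The randomness in the limit comes from three sums over the population:
\[
(Z_1,Z_2,Z_3)=\frac1{\sqrt{N_0}}\sum_{i=1}^{N_0}
\Bigl(I_i-\ab,\ S_i,\ \frac{I_i}{\pi_i(\beta_0)}-\frac{I_i}{\ab}\Bigr).
\]
Because $\E(S\mid X,I)=0$ and $\E(I\mid X)=\pi_0(X)$, they are centered and
uncorrelated, with variances $\alpha_0\ab$, $J$, and $\kappa$. They therefore
converge jointly to independent normal variables. We also write
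\[
Z_0=N_0^{-1/2}\{T(\beta_0)-N_0\}=Z_3+Z_1/\ab,
\]
which has variance $\varphi-1>0$, and
\[
h^*=J^{-1}Z_2,\qquad \beta^*=\beta_0+h^*/\sqrt{N_0},\qquad
\Lambda(\beta)=\ell_c(\beta^*)-\ell_c(\beta).
\]

The next two lemmas do not involve the PEL, and are proved in the Appendix.
The first collects the familiar properties of the CL. The second is the
expansion of \citet{owen}.

\begin{lemma}\label{lem:CL}
Let $\beta$ be random and $h=\sqrt{N_0}(\beta-\beta_0)$.
\begin{itemize}
\item[(a)] If $\Lambda(\beta)\le o_p(N_0)$, then $\beta\topr\beta_0$.
\item[(b)] If $\beta\topr\beta_0$, then
$\sum_{i\le n}|\pi_i(\beta)-\pi_i(\beta_0)|=o_p(N_0)$ and
\[
2\Lambda(\beta)=(h-h^*)^\T J(h-h^*)+o_p(1+\|h\|^2).
\]
In particular, $\Lambda(\beta)\ge c\|h-h^*\|^2-o_p(1)$ for a constant $c>0$.
\item[(c)] If $h=O_p(1)$, then
$\max_{i\le n}|\pi_i(\beta)/\pi_i(\beta_0)-1|=o_p(1)$ and
\[
N_0^{-1/2}\{T(\beta)-N_0\}=Z_0-v^\T h+o_p(1).
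\]
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:owen}
For random vectors $A_1,\dots,A_{N_0}$ of fixed dimension, with sums running
over $1\le i\le N_0$, let
\[
\cE\{A_i\}=\inf\Bigl\{2\sum\rho(u_i):\ u_i>-1,\ \sum u_i=0,\
\sum(1+u_i)A_i=0\Bigr\}.
\]
Suppose that $\max\|A_i\|=o_p(\sqrt{N_0})$, that $U=N_0^{-1/2}\sum A_i=O_p(1)$,
and that $N_0^{-1}\sum A_iA_i^\T\topr\Sigma$, a positive definite matrix. Then
$\cE\{A_i\}=U^\T\Sigma^{-1}U+o_p(1)$.
\end{lemma}

\subsection{The estimator}

We first evaluate the log PEL at one explicit point:
\[
\beta=\beta^*,\qquad N=\lceil T(\beta^*)\rceil,\qquad
\alpha=1-\frac n{T(\beta^*)},\qquad p_i=\frac1{T(\beta^*)\pi_i(\beta^*)}.
\]
Here $N/N_0\topr1$ by Lemma~\ref{lem:CL}(c). Only the rounding of $N$ keeps the
$u_i$ from vanishing: $u_1=\dots=u_n=N/T(\beta^*)-1$ and $u_0=-nu_1/(N-n)$ are
$O_p(N_0^{-1})$. By Lemmas~\ref{lem:id} and~\ref{lem:H}, the log PEL at this
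point is $H(N_0)+\ell_c(\beta^*)+o_p(1)$.

Now let $u_i$ and $\Delta$ refer to the estimator, with weights chosen within
$N_0^{-1}$ of optimality. Let $(t,h^\T,a)^\T$ be the vector in
Theorem~\ref{thm:main}(a). Comparison with the point above gives
\begin{equation}\label{eq:basic}
\Lambda(\widehat\beta_p)+\Delta\le H(\widehat N_p)-H(N_0)+o_p(1).
\end{equation}
We use this inequality twice.

Since $H(\widehat N_p)\le H(n)$, its right side is at most $O_p(\log N_0)$. As
$\Delta\ge0$, Lemma~\ref{lem:CL}(a) gives $\widehat\beta_p\topr\beta_0$, and
then Lemma~\ref{lem:CL}(b) gives $\Delta=O_p(\log N_0)$. By Jensen's
inequality, $\rho(n^{-1}\sum_{i=1}^n|u_i|)\le\Delta/n$, so
$\sum_{i=1}^n|u_i|=o_p(N_0)$. For each $\epsilon>0$, it follows from
\eqref{eq:linear}, Lemma~\ref{lem:CL}(b), and the law of large numbers that
\[
\frac{\widehat N_p}{N_0}
\ge\frac1{N_0}\sum_{i=1}^n\frac{1+u_i}{\pi_i(\widehat\beta_p)+\epsilon}
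\topr\E\frac{\pi_0(X)}{\pi_0(X)+\epsilon}.
\]
The limit tends to one as $\epsilon\downarrow0$. Thus
$\min(\widehat N_p,N_0)/N_0\topr1$, and Lemma~\ref{lem:H} yields
\[
H(\widehat N_p)\le H\{\min(\widehat N_p,N_0)\}=H(N_0)+o_p(1).
\]

The right side of \eqref{eq:basic} is therefore at most $o_p(1)$, while its
left side is at least $c\|h-h^*\|^2+\Delta-o_p(1)$. Hence each of $h-h^*$,
$\Delta$, $\Lambda(\widehat\beta_p)$, and $H(\widehat N_p)-H(N_0)$ is $o_p(1)$.
In particular,
\begin{equation}\label{eq:max}
\ell_p(\widehat N_p,\widehat\beta_p,\widehat\alpha_p)
=H(N_0)+\ell_c(\beta^*)+o_p(1).
\end{equation}

From $\Delta=o_p(1)$ we get $\max_{1\le i\le n}|u_i|=o_p(1)$, and then
$\sum_{i=1}^nu_i^2=o_p(1)$. By Lemma~\ref{lem:CL}(c),
$N_0^{-1}\sum_{i=1}^n\pi_i(\widehat\beta_p)^{-2}\topr\varphi$. The
Cauchy--Schwarz inequality, applied to \eqref{eq:linear}, now gives
\[
\widehat N_p=T(\widehat\beta_p)+o_p(\sqrt{N_0}),\qquad
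\widehat N_p(1-\widehat\alpha_p)=n+o_p(\sqrt{N_0}).
\]
By Lemma~\ref{lem:CL}(c), the first relation says that $t=Z_0-v^\T h+o_p(1)$.
The second then says that $\ab t-a=Z_1+o_p(1)$. Since $Z_3=Z_0-Z_1/\ab$,
\[
(\ab t-a,\ h,\ v^\T h+a/\ab)=(Z_1,\ J^{-1}Z_2,\ Z_3)+o_p(1).
\]
On the left are the three linear forms in \eqref{eq:W}. The terms on the right
are asymptotically independent and normal, with inverse variances
$(\alpha_0\ab)^{-1}$, $J$, and $\kappa^{-1}$, which are the coefficients in
\eqref{eq:W}. This proves part~(a).

\subsection{The ratio statistics}

Take $N=N_0$ in Lemma~\ref{lem:id}, and assign $u_i=u_0$ to each uncaptured
individual $i>n$. Then $\Delta=\sum_{i=1}^{N_0}\rho(u_i)$, and the constraints
become
\[
\sum_{i=1}^{N_0}u_i=0,\qquad \sum_{i=1}^{N_0}(1+u_i)A_i(\beta,\alpha)=0,\qquad
A_i(\beta,\alpha)=\begin{pmatrix}I_i-(1-\alpha)\\ I_i/\pi_i(\beta)-1\end{pmatrix}.
\]
Allowing the $u_i$ with $i>n$ to differ does not change the infimum of
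$\Delta$: averaging them preserves the constraints, and $\rho$ is convex. By
\eqref{eq:id} and \eqref{eq:max},
\begin{equation}\label{eq:R}
R_p(N_0,\beta,\alpha)=2\Lambda(\beta)+\cE\{A_i(\beta,\alpha)\}+o_p(1),
\end{equation}
where the remainder does not depend on $(\beta,\alpha)$.

At $(\beta_0,\alpha_0)$, subtract $1/\ab$ times the first coordinate of $A_i$
from the second. This leaves $\cE$ unchanged and turns the coordinates into the
summands of $Z_1$ and $Z_3$. These are independent copies of a square-integrable
vector, so Lemma~\ref{lem:owen} applies. With Lemma~\ref{lem:CL}(b), it gives
\[
R_p(N_0,\beta_0,\alpha_0)=Z_2^\T J^{-1}Z_2+\frac{Z_1^2}{\alpha_0\ab}
+\frac{Z_3^2}\kappa+o_p(1)\tod\chi^2_{s+2}.
\]

Minimizing \eqref{eq:R} over $\alpha$ deletes the first coordinate of $A_i$.
Thus $R_p'(N_0)=\inf_\beta M(\beta)+o_p(1)$, where
$M(\beta)=2\Lambda(\beta)+\cE\{I_i/\pi_i(\beta)-1\}$. Whenever
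$h=\sqrt{N_0}(\beta-\beta_0)=O_p(1)$, Lemma~\ref{lem:CL}(c) supplies the
hypotheses of Lemma~\ref{lem:owen} with $\Sigma=\varphi-1$, and so
\[
M(\beta)=Q(h)+o_p(1),\qquad
Q(h)=(h-h^*)^\T J(h-h^*)+\frac{(Z_0-v^\T h)^2}{\varphi-1}.
\]
This applies to the minimizer of $Q$, so $\inf M\le\min Q+o_p(1)=O_p(1)$. It
also applies to a $\beta$ with $M(\beta)\le\inf M+N_0^{-1}$. Indeed, such a
$\beta$ has $\Lambda(\beta)\le O_p(1)$, and hence $h=O_p(1)$ by
Lemma~\ref{lem:CL}(a) and~(b). Therefore
\[
R_p'(N_0)=\min Q+o_p(1)
=\frac{(Z_0-v^\T J^{-1}Z_2)^2}{\varphi-1+v^\T J^{-1}v}+o_p(1)\tod\chi^2_1,
\]
because the denominator is the variance of $Z_0-v^\T J^{-1}Z_2$. This proves
part~(b). \qed

\section{Conclusion and discussion}\label{sec:con}

Identity~\eqref{eq:id} explains why the CL, EL, and PEL methods agree to first
order. Suppose that $N$ is real and that $\ell_c$ has a maximizer
$\widehat\beta_c$. Without the term $H$, the log PEL would be maximized exactly
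at $\widehat\beta_c$ and $\widehat N_c=T(\widehat\beta_c)$, where $\Delta$ can
be made zero. Since $H$ is strictly decreasing, every exact maximizer of the
PEL satisfies $\widehat N_p\le\widehat N_c$. This is the counterpart of an
inequality of \citet{sanathanan} for multinomial models.

The form \eqref{eq:model} of the linear predictor is used only in
Lemma~\ref{lem:CL}(a) and in bounding $\sum_k\|z_k\|$ by a square-integrable
function of $x$. For other choices of $z_k$ with such a bound, including
short-term behavioral effects, Theorem~\ref{thm:main} holds when $\beta$ is
restricted to a small enough fixed ball around $\beta_0$. On such a ball the
Hessian of $\ell_c$ is at most $-N_0J/2$ with probability tending to one, so
Lemma~\ref{lem:CL}(a) follows from Taylor's theorem.

\appendix
\section{Technical proofs}

\subsection{Proof of Lemma~\ref{lem:CL}}

Let $G=K(2+\|X\|)$, so that $\sum_k\|z_k\|\le G$. Since $\E G^2<\infty$, we
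have $\max_iG_i=o_p(\sqrt{N_0})$. For every $\beta$ and $d$, the gradient and
Hessian of $\log q_\beta$ have norms at most $G$ and $G^2$. The gradient of
$\log\pi$ is the $P_\beta$-mean of these gradients. Its Hessian is the mean of
the Hessians plus the covariance of the gradients. Hence
\begin{equation}\label{eq:bounds}
\|\nabla\log\pi\|\le G,\qquad \|\nabla^2\log\pi\|\le2G^2,\qquad
\|\nabla^2\log P_\beta\|\le3G^2 .
\end{equation}

\paragraph{Part (b).}
The first claim follows from $\|\nabla\pi\|\le G$. Differentiating
$\sum_{d\neq0}P_\beta(d\mid x)=1$ twice gives
$\E(I\,\nabla^2\log P_{\beta_0})=-J$. By \eqref{eq:bounds}, dominated
convergence, and the law of large numbers, $N_0^{-1}\nabla^2\ell_c\topr-J$
uniformly on any sequence of balls shrinking to $\beta_0$. Thus
\[
\ell_c(\beta)-\ell_c(\beta_0)=h^\T Z_2-\tfrac12h^\T Jh+o_p(\|h\|^2).
\]
Subtract this from the same expansion at $\beta^*$. The lower bound on
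$\Lambda$ follows because $J$ is positive definite and $h^*=O_p(1)$.

\paragraph{Part (c).}
We have
$|\log\{\pi_i(\beta)/\pi_i(\beta_0)\}|\le\|h\|\max_jG_j/\sqrt{N_0}=o_p(1)$,
which is the first claim. For some $\bar\beta$ between $\beta_0$ and $\beta$,
\[
\frac{T(\beta)-T(\beta_0)}{\sqrt{N_0}}
=-h^\T\frac1{N_0}\sum_{i=1}^{N_0}
\frac{I_i\,\nabla\log\pi_i(\bar\beta)}{\pi_i(\bar\beta)}.
\]
Note that $\E\{IG^j/\pi_0(X)\}=\E G^j<\infty$ for $j=1,2$. At a cost of
$o_p(1)$, we may therefore replace $\bar\beta$ by $\beta_0$ in the denominators,
by the first claim, and then in the numerators, by \eqref{eq:bounds}. The
resulting average converges to $v$.

\paragraph{Part (a).}
We follow the usual Hellinger argument for consistency; see, for example,
\citet{vdg}. Put
\[
\delta(\beta)=\E\Bigl[\pi_0(X)\sum_{d\ne0}
\bigl\{P_\beta(d\mid X)^{1/2}-P_{\beta_0}(d\mid X)^{1/2}\bigr\}^2\Bigr].
\]
Since $\log y\le2(\sqrt y-1)$,
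\begin{equation}\label{eq:hell}
\frac{\ell_c(\beta)-\ell_c(\beta_0)}{N_0}
\le\frac2{N_0}\sum_{i=1}^n
\Bigl[\Bigl\{\frac{P_\beta(d_i\mid x_i)}{P_{\beta_0}(d_i\mid x_i)}\Bigr\}^{1/2}-1\Bigr].
\end{equation}
The right side has mean $-\delta(\beta)$. We claim that it converges to this
mean uniformly over $\beta\in\mathbb R^s$.

The Glivenko--Cantelli theorem for half-spaces states that, for independent
copies of $(X,Y)$ with $\E|Y|<\infty$, the sample mean of $Y\one(X\in B)$
converges to its expectation almost surely, uniformly over all open or closed
half-spaces $B$ \citep[Sections~2.4 and~2.6]{vw}. For each $d\neq0$, take
$Y=\one(D=d)P_{\beta_0}(d\mid X)^{-1/2}$, which has mean at most one. By
\eqref{eq:model}, $P_\beta(d\mid x)$ is a ratio of polynomials of degree at
most $2K$ in $\exp(\gamma^\T x)$. So each set $\{x:P_\beta(d\mid x)>y^2\}$ is a
disjoint union of at most $2K+1$ sets of the form
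$\{x:\gamma^\T x\in\text{an interval}\}$. The indicator of such a set is a
difference of two half-space indicators, if we count the empty set and the whole
space as half-spaces. The claim now follows from
$P_\beta^{1/2}=\int_0^1\one(P_\beta>y^2)\,{\rm d}y$.

By part~(b), $\ell_c(\beta^*)-\ell_c(\beta_0)=O_p(1)$. The hypothesis and
\eqref{eq:hell} thus give $\delta(\beta)\topr0$. It remains to show that every
deterministic sequence along which $\delta(\beta)\to0$ has a subsequence
converging to $\beta_0$. Choose a subsequence along which
$P_\beta(\cdot\mid x)\to P_{\beta_0}(\cdot\mid x)$ for almost every $x$.

Since $J$ is nonsingular, $K\ge2$ and $X$ is not confined to a hyperplane
$c_0+c^\T x=0$. Indeed, $K=1$ gives $P_\beta\equiv1$, and on such a hyperplane
$P_\beta$ is unchanged when $(\gamma,\tau_k,b)$ moves in the direction
$(c,c_0,0)$, which all four models allow. Since $\kappa>0$, the variable
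$\gamma_0^\T X$ is not constant. Given $X=x$, we have
\begin{align*}
\frac{P_\beta(\text{captured exactly on occasions $1$ and $k$})}
{P_\beta(\text{captured only on occasion $1$})}
&=e^{\gamma^\T x+\tau_k+b}\qquad(k\ge2),\\
\frac{P_\beta(\text{first captured on occasion $1$})}
{P_\beta(\text{first captured on occasion $2$})}
&=e^{\tau_1}e^{\gamma^\T x}+e^{\tau_1-\tau_2}.
\end{align*}
Both ratios converge to their true values for almost every $x$. Evaluating the
first at an affine basis of such points shows that $\gamma$ and $\tau_k+b$,
$k\ge2$, converge to their true values. Evaluating the second at two such points
with different values of $\gamma_0^\T x$ shows the same for $\tau_1$ and
$\tau_2$. Hence $\beta\to\beta_0$. \qed

\subsection{Proof of Lemma~\ref{lem:owen}}

Let $\bar A=U/\sqrt{N_0}$ and
$\widehat\Sigma=N_0^{-1}\sum(A_i-\bar A)(A_i-\bar A)^\T$, so that
$\widehat\Sigma\topr\Sigma$. Put
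$w_i=-\bar A^\T\widehat\Sigma^{-1}(A_i-\bar A)$. Then $\max|w_i|=o_p(1)$, and
$w$ satisfies both linear constraints. Every $u$ that satisfies them has
\[
\sum u_iw_i=U^\T\widehat\Sigma^{-1}U=\sum w_i^2.
\]
Moreover, $\rho(u_i)+\rho(-w_i)-u_iw_i=\rho(u_i-w_i-u_iw_i)\ge0$. With
probability tending to one, therefore,
\[
2\sum w_i^2-2\sum\rho(-w_i)\le\cE\{A_i\}\le2\sum\rho(w_i).
\]
Both bounds equal $\{1+o_p(1)\}\sum w_i^2$. \qed

\subsection{Proof of Proposition~\ref{prop:moment}}

Take $K=2$ and $X=(X_1,X_2)^\T$. Let $X_2$ be symmetric, with
$\pr(X_2>y)=y^{-2}(\log y)^4$ for large $y$, and let $X_1=2\log(1+|X_2|)$. All
moments of order below two are finite. Let $z=(1,X_1,X_2)^\T$,
$\eta=\beta^\T z$, and $\beta_0=(0,1,0)^\T$. Then
\[
P_\beta(d\mid X)=\exp\{\eta(d_{(1)}+d_{(2)}-1)\}/(2+e^\eta)
\]
is log-concave in $\beta$. At $\beta_0$ the variable $e^{-\eta}\|z\|^2$ is
bounded, so $v$ and $J=\E\{2\pi_0(X)e^\eta(2+e^\eta)^{-2}zz^\T\}$ are finite.
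The coordinates of $z$ are linearly independent, and $\pi_0(X)\in[3/4,1)$ is
not constant. Hence $W$ is finite and positive definite.

Suppose that conclusion~(a) holds, so that
$\widehat\beta_p-\beta_0=O_p(N_0^{-1/2})$. Lemmas~\ref{lem:id} and~\ref{lem:H}
use no moments of $X$. The comparison leading to \eqref{eq:basic}, made with
$\beta_0$ in place of $\beta^*$, therefore gives
\[
\ell_c(\widehat\beta_p)-\ell_c(\beta_0)\ge-O_p(\log N_0).
\]

Let $L=\sqrt{N_0}(\log N_0)^{3/2}$. Since $N_0\pr(X_2>L)\to\infty$, with
probability tending to one the population contains individuals with $X_2>L$ and
with $X_2<-L$. All of them are captured twice, except on an event of probability
at most $2N_0/L^2\to0$. Let $\widehat\gamma_2$ be the estimated coefficient of
$X_2$, and choose such an individual $j$ with $\widehat\gamma_2X_{j2}\le0$.
Since $\max_iX_{i1}=O_p(\log N_0)$, its contribution to
$\ell_c(\widehat\beta_p)-\ell_c(\beta_0)$ is at most
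\[
\widehat\beta_p^\T z_j+\log3\le O_p(\log N_0)-|\widehat\gamma_2|L.
\]
By concavity, the other individuals contribute at most
$(\widehat\beta_p-\beta_0)^\T\sum_{i\ne j}S_i$, which is $O_p(1)$ because $J$
is finite. Thus $|\widehat\gamma_2|L=O_p(\log N_0)$, and so
$\sqrt{N_0}\,\widehat\gamma_2\topr0$. This contradicts the nondegenerate limit
in~(a). \qed

\end{document}
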